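# A sharp Wolfe threshold and complexity bounds for the three-term RMIL+ conjugate gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

Sulaiman et al. stated that the three-term conjugate gradient method TTRMIL+ converges globally under the standard Wolfe line search when the level set is bounded and the gradient is Lipschitz continuous. We show that the deciding hypothesis is a bound on the curvature parameter $\sigma$ of the line search.

If $\sigma\le 1/4$, then $\liminf\|g_k\|=0$ for every continuously differentiable objective that is bounded below, and neither of the two earlier assumptions is needed. If in addition the gradient is $\alpha$-Hölder continuous, at most $O(\epsilon^{-1-1/\alpha})$ iterations give $\|g_k\|\le\epsilon$, and this order is attained. If instead the iterates are bounded and the objective has the Kurdyka–Łojasiewicz property, the whole sequence converges to a stationary point.

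For every $\sigma\in(1/4,1)$ we construct a $C^\infty$ function of two variables, with Lipschitz gradient and bounded level sets, on which TTRMIL+ can take strong Wolfe steps along descent directions forever while its gradients stay away from zero. A simple safeguard extends all the positive results to every $\sigma<1$.

**MSC:** 90C30; 90C06; 65K05

**Keywords:** Three-term conjugate gradient method; Wolfe line search; Global convergence; Iteration complexity; Counterexample

## 1 Introduction

We study the unconstrained problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. A conjugate gradient (CG) method updates the iterate by
$$x_{k+1}=x_k+s_k,\qquad s_k=t_kd_k,\qquad t_k>0. \tag{1.2}$$
In the classical two-term form, $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$.

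Given $0<\delta<\sigma<1$, the standard Wolfe line search [1] accepts any $t_k$ with
$$f_{k+1}\le f_k+\delta t_kg_k^Td_k, \tag{1.3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$
The strong Wolfe line search replaces (1.4) by
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.5}$$

Rivaie et al. [2] introduced the coefficient
$$\beta_k^{\rm RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2}.$$
Dai [3] found an error in their analysis and proposed $\beta_k^{\rm RMIL+}$, which equals $\beta_k^{\rm RMIL}$ when
$$0\le g_k^Tg_{k-1}\le\|g_k\|^2 \tag{1.6}$$
and is zero otherwise. Yousif [4] proved convergence of the two-term RMIL+ method under the strong Wolfe line search with $\sigma$ below $1/4$.

Following the three-term construction of Zhang et al. [5], Liu et al. [6] considered
$$d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1},\qquad \theta_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}, \tag{1.7}$$
with $\beta_k=\beta_k^{\rm RMIL}$. This is the TTRMIL method, which they showed to converge globally under the standard Wolfe line search. Further three-term RMIL schemes appear in [7].

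Sulaiman et al. [8] defined TTRMIL+ by taking $\beta_k=\beta_k^{\rm RMIL+}$ in (1.7). We use the sign of $\theta_k$ that appears in their proofs. Their main result [8, Theorem 3.5] states that $\liminf\|g_k\|=0$ for any $0<\delta<\sigma<1$, provided the level set is bounded and $g$ is Lipschitz continuous near it. It rests on a sufficient descent claim [8, Theorem 3.1], whose proof does not cover the case $g_k^Tg_{k-1}<0$.

Stronger guarantees are known for CG methods that cap $\beta_k$ or restart. Li et al. [9] treat non-Lipschitz gradients in this way. For Lipschitz gradients, complexity bounds are given by Chan–Renous-Legoubin and Royer [10] and by Mohammad et al. [11], who obtain $O(\epsilon^{-2})$. These analyses use the cap or the restart test to control the angle between $d_k$ and $-g_k$. For TTRMIL+ this angle can tend to $\pi/2$ along a subsequence (Proposition 4.4). We replace the angle condition by a lower bound on the slope along $d_k$ that involves two consecutive gradients.

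Let $f$ be continuously differentiable and bounded below. We prove the following.

1. For $\sigma\le1/4$, TTRMIL+ satisfies $\liminf\|g_k\|=0$ with no further assumption. If $g$ is uniformly continuous on the level set, then $\min\{\|g_{k-1}\|,\|g_k\|\}\to0$. If the iterates are bounded and $f$ has the Kurdyka–Łojasiewicz (KL) property, then $\{x_k\}$ converges (Theorem 3.5).
2. For $\sigma\le1/4$ and an $\alpha$-Hölder gradient, the worst-case number of iterations has exact order $\epsilon^{-1-1/\alpha}$ (Theorem 3.6 and Proposition 4.5).
3. For every $\sigma>1/4$, both cited statements of [8] fail in $\mathbb R^2$, even with strong Wolfe steps (Theorem 4.3).
4. For TTRMIL and for a safeguarded TTRMIL+, items 1 and 2 hold for every $\sigma<1$.

Thus, for $n\ge2$, global convergence of TTRMIL+ is guaranteed if and only if $\sigma\le1/4$. The value $\sigma=0.1$ used for TTRMIL+ in the benchmark tests of [8] lies in this range.

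Section 2 describes the algorithm, and Section 3 contains the convergence analysis. Section 4 gives the examples that show sharpness, and Section 5 concludes.

## 2 The TTRMIL+ method and a safeguarded algorithm

We treat all the methods together by setting $d_0=-g_0$ and
$$d_k=-g_k+\tau_k\beta_k^{\rm RMIL}d_{k-1}+\theta_ky_{k-1},\qquad \tau_k\in[0,1],\quad k\ge1, \tag{2.1}$$
with $\theta_k$ as in (1.7). Since $\beta_k^{\rm RMIL}g_k^Td_{k-1}=-\theta_kg_k^Ty_{k-1}$, we have
$$g_k^Td_k=-\|g_k\|^2+(1-\tau_k)\theta_kg_k^Ty_{k-1}. \tag{2.2}$$
Three rules for $\tau_k$ are of interest.

- **TTRMIL:** $\tau_k=1$.
- **TTRMIL+:** $\tau_k=1$ if (1.6) holds. Otherwise $\tau_k=0$, and we call the direction *truncated*.
- **Safeguarded TTRMIL+:** use the TTRMIL+ value, unless it gives $g_k^Td_k>-\frac12\|g_k\|^2$, in which case use $\tau_k=1$.

**Algorithm 1**

*Stage 0.* Choose $x_0$, $\epsilon\ge0$ and $0<\delta<\sigma<1$. Put $k=0$.

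*Stage 1.* Stop if $\|g_k\|\le\epsilon$.

*Stage 2.* Put $d_k=-g_k$ if $k=0$. Otherwise choose $\tau_k$ and form $d_k$ by (2.1).

*Stage 3.* Find any $t_k>0$ satisfying (1.3) and (1.4), and form $x_{k+1}$ by (1.2).

*Stage 4.* Increase $k$ by one and return to Stage 1.

**Assumption 2.1**

(A1) The function $f$ is continuously differentiable on $\mathbb R^n$, and $f_*=\inf f>-\infty$.

(A2) Either $\sigma\le1/4$ and the $\tau_k\in[0,1]$ are arbitrary, or $\sigma<1$ and the $\tau_k$ follow the TTRMIL rule or the safeguarded rule.

The first alternative in (A2) includes the unmodified TTRMIL+ method. We write $\Omega=\{x:f(x)\le f_0\}$ for the level set, which may be unbounded. Under (A1), a Wolfe step exists along every descent direction [12, Lemma 3.1].

## 3 Convergence analysis

We begin with sufficient descent. As in the two-term analysis of [4], the induction keeps $\|g_k\|/\|d_k\|$ at most $2$. Here only the one-sided condition (1.4) is available, and no sign information on $g_k^Tg_{k-1}$ is used.

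**Theorem 3.1** *Under Assumption 2.1, Algorithm 1 is well defined and its directions satisfy*
$$g_k^Td_k\le-\tfrac12\|g_k\|^2. \tag{3.1}$$

*Proof* It suffices to prove (3.1) by induction, since (3.1) gives $d_k\neq0$ and the existence of $t_k$. The case $k=0$ is clear. For the TTRMIL and safeguarded rules, (3.1) follows from (2.2).

Let $\sigma\le1/4$ and assume (3.1) at $k-1$. Put
$$\mu=-\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2},\qquad r=\frac{\|g_{k-1}\|}{\|d_{k-1}\|}.$$
The induction hypothesis gives $\mu\ge r^2/2$, and (1.4) gives $\theta_k\le\sigma\mu\le\mu/4$.

For unit vectors $a,b$ and any $z$,
$$4(z^Ta)(z^Tb)\le\big(z^T(a+b)\big)^2\le2(1+a^Tb)\|z\|^2,$$
which is a form of Buzano's inequality. Apply it with $z=g_k$ and with $a,b$ the directions of $d_{k-1},g_{k-1}$. This gives
$$-\theta_kg_k^Tg_{k-1}=\frac{(g_k^Td_{k-1})(g_k^Tg_{k-1})}{\|d_{k-1}\|^2}\le\frac{r-\mu}{2}\|g_k\|^2.$$
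Therefore
$$\theta_kg_k^Ty_{k-1}\le\Big(\frac\mu4+\frac{r-\mu}{2}\Big)\|g_k\|^2\le\Big(\frac r2-\frac{r^2}{8}\Big)\|g_k\|^2\le\frac12\|g_k\|^2.$$
Since $0\le1-\tau_k\le1$, (2.2) yields (3.1). □

**Remark 3.2** By (3.1), $\|d_k\|\ge\|g_k\|/2$. Theorem 3.1 also shows that the safeguard is never activated when $\sigma\le1/4$.

The next lemma takes the place of an angle condition. Define
$$m_0=\|g_0\|,\qquad m_k=\min\{\|g_{k-1}\|,\|g_k\|\}\quad(k\ge1).$$

**Lemma 3.3** *Under Assumption 2.1,*
$$-\frac{g_k^Td_k}{\|d_k\|}\ge\frac{m_k}{10}. \tag{3.2}$$

*Proof* The case $k=0$ is clear. For $k\ge1$ write $d=d_{k-1}$ and $y=y_{k-1}$. We claim that
$$\|\tau(g_k^Ty)d-(g_k^Td)y\|\le\|g_k\|\|d\|\|y\|\qquad(0\le\tau\le1).$$
By convexity it is enough to check the two endpoints. For $\tau=0$ this is the Cauchy–Schwarz inequality. For $\tau=1$ the vector is unchanged if $y$ is replaced by its component $y_\perp$ orthogonal to $d$. Its squared norm is therefore
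$$(g_k^Ty_\perp)^2\|d\|^2+(g_k^Td)^2\|y_\perp\|^2\le\|g_k\|^2\|d\|^2\|y_\perp\|^2.$$

The claim, (2.1) and Remark 3.2 give
$$\|d_k\|\le\|g_k\|\Big(1+\frac{\|g_k\|+\|g_{k-1}\|}{\|d_{k-1}\|}\Big)\le\|g_k\|\Big(3+\frac{2\|g_k\|}{\|g_{k-1}\|}\Big).$$
Hence, by (3.1),
$$\frac{\|d_k\|}{-g_k^Td_k}\le\frac{6}{\|g_k\|}+\frac{4}{\|g_{k-1}\|}\le\frac{10}{m_k}.\qquad\square$$

**Lemma 3.4** *Under Assumption 2.1, every step satisfies*
$$f_k-f_{k+1}\ge\frac{\delta}{10}m_k\|s_k\|,\qquad \|y_k\|\ge\frac{1-\sigma}{10}m_k. \tag{3.3}$$

*Proof* The first bound follows from (1.3) and (3.2). By (1.4), $\|y_k\|\|d_k\|\ge y_k^Td_k\ge-(1-\sigma)g_k^Td_k$, and (3.2) gives the second. □

Recall that $f$ has the KL property at $\bar x$ if, for some $\eta>0$,
$$\varphi'\big(f(x)-f(\bar x)\big)\,\|g(x)\|\ge1 \tag{3.4}$$
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. Here $\varphi:[0,\eta)\to[0,\infty)$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$. Real analytic functions and semialgebraic $C^1$ functions have this property at every point.

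We use the following uniform version [13, Lemma 6]. If $f$ is constant on a compact set and has the KL property at each of its points, then a single pair $(\eta,\varphi)$ works on a neighborhood of that set. Part (iii) below adapts the finite-length argument of [13, 14].

**Theorem 3.5** *Let Assumption 2.1 hold, and suppose that Algorithm 1 with $\epsilon=0$ generates an infinite sequence.*

*(i) We have $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) If $g$ is uniformly continuous on $\Omega$, in particular if $\Omega$ is bounded, then $\min\{\|g_{k-1}\|,\|g_k\|\}\to0$.*

*(iii) If $\{x_k\}$ is bounded and $f$ has the KL property at its cluster points, then $\sum\|s_k\|<\infty$ and $\{x_k\}$ converges to a stationary point.*

*Proof* Summing the first bound in (3.3) gives
$$\sum_km_k\|s_k\|<\infty. \tag{3.5}$$

(i) Suppose that $\|g_k\|\ge c>0$ for all $k$. Then $m_k\ge c$, so $\sum\|s_k\|<\infty$ and $\{x_k\}$ converges. Continuity of $g$ gives $y_k\to0$, which contradicts the second bound in (3.3).

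(ii) Suppose that $m_k\ge c>0$ along a subsequence. Along it, $s_k\to0$ by (3.5), and so $y_k\to0$ by uniform continuity. This again contradicts (3.3).

(iii) The values $f_k$ decrease strictly to a limit $f_\infty$. Put $\Delta_k=f_k-f_\infty>0$. The cluster set is compact, $f$ equals $f_\infty$ on it, and the distance from $x_k$ to it tends to zero. So for all large $k$, (3.4) holds at both $x_{k-1}$ and $x_k$ with the same $\varphi$.

Since $\varphi'$ is nonincreasing, $\varphi'(\Delta_k)\ge\varphi'(\Delta_{k-1})$. Hence $\varphi'(\Delta_k)m_k\ge1$. Concavity and (3.3) now give
$$\varphi(\Delta_k)-\varphi(\Delta_{k+1})\ge\varphi'(\Delta_k)(f_k-f_{k+1})\ge\frac\delta{10}\|s_k\|.$$
Summation shows that $\sum\|s_k\|<\infty$. The limit of $\{x_k\}$ is stationary by (i). □

**Theorem 3.6** *Let Assumption 2.1 hold. Suppose that, for some $L>0$ and $\alpha\in(0,1]$,*
$$\|g(x)-g(x')\|\le L\|x-x'\|^\alpha\qquad(x,x'\in\Omega). \tag{3.6}$$
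*Then, for every $\epsilon>0$, Algorithm 1 stops after at most*
$$\frac{10(f_0-f_*)}{\delta}\Big(\frac{10L}{1-\sigma}\Big)^{1/\alpha}\epsilon^{-1-1/\alpha} \tag{3.7}$$
*iterations. If moreover $\alpha=1$ and the Polyak–Łojasiewicz inequality $\|g(x)\|^2\ge2\kappa(f(x)-f_*)$ holds on $\Omega$ with $\kappa>0$, then every step satisfies*
$$f_{k+1}-f_*\le\Big(1-\frac{\delta(1-\sigma)\kappa}{50L}\Big)(f_k-f_*).$$

*Proof* By (3.6) and the second bound in (3.3), $\|s_k\|\ge((1-\sigma)m_k/(10L))^{1/\alpha}$. The first bound in (3.3) then gives
$$f_k-f_{k+1}\ge\frac{\delta}{10}\Big(\frac{1-\sigma}{10L}\Big)^{1/\alpha}m_k^{1+1/\alpha}. \tag{3.8}$$
Every step that is taken has $m_k>\epsilon$, so summing (3.8) proves (3.7). Under the additional hypothesis, $f_{k-1}\ge f_k$ implies $m_k^2\ge2\kappa(f_k-f_*)$. Inserting this in (3.8) proves the last claim. □

## 4 Sharpness of the results

In Sections 4.1–4.3 we first prescribe gradients and directions and then build an objective that realizes them. This strategy goes back to Powell [15] and has been used for quasi-Newton methods in [16–18]. The use of disjointly supported corrections is a standard interpolation device, and it also appears in [17].

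### 4.1 An interpolation lemma

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Let $\mathcal F$ be the set of functions in $C^\infty(\mathbb R^2)$ that equal $\|x\|^2$ outside a compact set. Each of them is bounded below and has bounded level sets and a globally Lipschitz gradient. It therefore satisfies the assumptions of [8].

**Lemma 4.1** *Let $g_k,d_k\in\mathbb R^2$, $k\ge0$, satisfy $g_k^Td_k<0$, and put $u_k=d_k/\|d_k\|$. Suppose that, for some $\rho\in(0,1)$,*
$$g_k=b_ke_2+O(\rho^k),\qquad u_k=\varsigma_ke_1+O(\rho^k), \tag{4.1}$$
*where $b_{k+4}=b_k$, $\varsigma_k=\pm1$ and $\varsigma_{k+2}=-\varsigma_k$. Then there are $f\in\mathcal F$, points $x_k$ and numbers $t_k>0$ with*
$$x_{k+1}=x_k+t_kd_k,\qquad\nabla f(x_k)=g_k,\qquad f(x_{k+1})=f(x_k)+t_kg_k^Td_k.$$
*In particular, (1.3) holds for every $\delta<1$. The same conclusion holds, without (4.1), for finite data $g_0,d_0,\dots,g_{N-1},d_{N-1},g_N$.*

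*Proof* Up to a shift, the signs $\varsigma_k$ repeat the pattern $+,+,-,-$. Let $z_k$ repeat the pattern $0,1,3,2$ with the same shift. Then $z_{k+1}-z_k$ has the sign $\varsigma_k$.

Choose $N\ge2$ such that the first coordinate $u_k^{(1)}$ satisfies $\varsigma_ku_k^{(1)}\ge1/2$ for $k\ge N$. For $k\ge N$ define
$$X_k=z_k+\frac1k,\qquad \ell_k=\frac{X_{k+1}-X_k}{u_k^{(1)}}\in(0,6],\qquad Y_k=-\sum_{j\ge k}\ell_ju_j^{(2)},\qquad x_k=(X_k,Y_k).$$
Then $x_{k+1}=x_k+\ell_ku_k$ and $Y_k=O(\rho^k)$. For $k=N-1,\dots,0$ put $x_k=x_{k+1}-\ell_ku_k$, with $\ell_k>0$ so large that $\|x_k\|\ge1+\sup_{j>k}\|x_j\|$. Set
$$t_k=\frac{\ell_k}{\|d_k\|},\qquad F_k=-\sum_{j\ge k}\ell_jg_j^Tu_j.$$
By (4.1), $F_k=O(\rho^k)$.

For $j>k\ge N$ we have $|X_j-X_k|\ge1/(k(k+1))$. For $k<N$ and $j>k$ we have $\|x_j-x_k\|\ge1$. So the discs with centers $x_k$ and radii $r_k=1/(4(k+1)^2)$ are pairwise disjoint.

Take $q\in\mathcal F$ that equals $b_kx^{(2)}$ on the disc of radius $1/4$ about $(z_k,0)$, for each of the four residues of $k$ modulo $4$. Then both $A_k=F_k-q(x_k)$ and $w_k=g_k-\nabla q(x_k)$ are $O(\rho^k)$. Let $\chi$ be a smooth function that is supported in the unit disc and equals $1$ near the origin. Define
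$$f(x)=q(x)+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{r_k}\Big)\big(A_k+w_k^T(x-x_k)\big).$$
For each $m$, the $k$th term has $C^m$ norm $O(\rho^kk^{2m})$. The supports lie in a bounded set, so $f\in\mathcal F$. Since the discs are disjoint, $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$, as required.

For finite data, put $x_N=0$, $F_N=0$ and $q=\|x\|^2$. Choose the earlier points backward as above, put $F_k=F_{k+1}-\ell_kg_k^Tu_k$, and use a finite sum. □

It therefore remains to construct vectors that obey the TTRMIL+ recurrence and (1.5).

### 4.2 Failure for every σ > 1/4

Let $J$ be the rotation by $\pi/2$. Write the current pair $(g,d)$ and the next gradient as
$$g=-\mu d+\omega Jd\quad(\mu>0),\qquad g_+=-\theta d+vJd.$$
Then $\theta$ is the coefficient in (1.7), condition (1.5) reads $|\theta|\le\sigma\mu$, and
$$g_+^Tg=(\theta\mu+v\omega)\|d\|^2. \tag{4.2}$$
Define
$$d_+=-(1-\theta)g_+-\theta g=ad-hJd,\qquad a=\theta(1-\theta+\mu),\quad h=(1-\theta)v+\theta\omega. \tag{4.3}$$
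This is the TTRMIL+ direction whenever (1.6) fails. Writing $g_+=-\mu_+d_++\omega_+Jd_+$ and taking inner products, we find
$$\mu_+=\frac{\theta a+vh}{a^2+h^2},\qquad\omega_+=\frac{\theta(\mu v-\theta\omega)}{a^2+h^2}. \tag{4.4}$$

**Lemma 4.2** *Let $\mu\ge1$, $\theta<1$ and $\theta\ne0$, and suppose that*
$$|\omega|\ge8(1-\theta)(1-\theta+\mu),\qquad\omega^2>(1-\theta)\mu. \tag{4.5}$$
*Then $v$ can be chosen so that (1.6) fails and*
$$\mu_+=4,\qquad\|d_+\|\le\sqrt2\,|a|\,\|d\|,\qquad\theta\,d_+^Td>0,\qquad|v|\ge\frac{|\theta\omega|}{1-\theta}.$$

*Proof* Use $h$ as the variable, so that $v=(h-\theta\omega)/(1-\theta)$. By (4.4), $\mu_+=4$ exactly when
$$\Phi(h):=\theta a+\frac{h(h-\theta\omega)}{1-\theta}-4(a^2+h^2)=0.$$
Since $0<\theta a\le a^2$, we have $\Phi(0)<0$. At $h_1=-|a|\operatorname{sgn}(\theta\omega)$, (4.5) gives
$$\Phi(h_1)>\frac{|a\theta\omega|}{1-\theta}-8a^2\ge0.$$
So $\Phi$ has a root $h$ with $|h|\le|a|$ and $h\theta\omega<0$. The displayed conclusions follow from (4.3) and the formula for $v$.

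It remains to show that (1.6) fails. If $\theta>0$, then $v\omega<-\theta\omega^2/(1-\theta)<-\theta\mu$. Hence $g_+^Tg<0$ by (4.2).

If $\theta<0$, note that $g_+^Td_+=-4\|d_+\|^2$ implies $\|g_+\|\ge4\|d_+\|>0$. By (4.3),
$$\theta\,g_+^T(g_+-g)=\|g_+\|^2-4\|d_+\|^2>0.$$
Hence $g_+^Tg>\|g_+\|^2$. □

**Theorem 4.3** *Let $1/4<\sigma<1$ and $0<\delta<\sigma$.*

*(i) There are $f\in\mathcal F$ and an infinite TTRMIL+ sequence for $f$ in which every $d_k$ is a descent direction, every step satisfies (1.3) and (1.5), and $\inf_k\|g_k\|>0$.*

*(ii) There are $f\in\mathcal F$ and finitely many TTRMIL+ steps satisfying (1.3) and (1.5) after which $g_k^Td_k>0$.*

*Proof* **Step 1: increasing $\mu$.** Take $g_0=e_1$ and $g_1=e_2$. Then (1.5) and (1.6) hold, and $d_1=-e_1-e_2$. So $\mu_1=1/2$ and $\omega_1\neq0$.

Suppose that the current pair has $0<\sigma\mu<1$ and $\omega\ne0$. Choose $\theta=\sigma\mu$ and let $v\omega\to-\infty$. Then $h\omega\to-\infty$, and
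$$(1-\theta)(\theta a+vh)-(a^2+h^2)=(1-\theta)\theta a-a^2-\theta\omega h\to+\infty.$$
By (4.2) and (4.4), a sufficiently large $|v|$ gives a truncated direction with $\omega_+\ne0$ and
$$\mu_+>\frac1{1-\theta}\ge4\theta=4\sigma\mu.$$
Since $4\sigma>1$, finitely many such steps lead to a pair with $\sigma\mu\ge1$ and $\omega\neq0$.

**Step 2: making the direction short.** For this pair, every $\theta\in(0,1)$ satisfies (1.5), and (4.5) holds when $\theta$ is close to $1$. Lemma 4.2 gives $\mu_+=4$ and
$$\|d_+\|\le\sqrt2(1+\mu)\|d\|,\qquad\|g_+\|\ge\frac{\theta|\omega|}{1-\theta}\|d\|.$$
Taking $\theta$ close enough to $1$, we reach an index $K$ with
$$\mu_K=4,\qquad\|g_K\|\ge10^4\|d_K\|.$$

**Step 3: the infinite tail.** Write $D_k=\|d_k\|$. For $k>K$ we apply Lemma 4.2 with
$$\theta_k=-\frac1{100}\quad(k-K\text{ odd}),\qquad\theta_k=\frac{101}{102}\quad(k-K\text{ even}).$$
Each application keeps $\mu_k=4$. So each $d_k$ is a descent direction, and (1.5) holds because $|\theta_k|<1<4\sigma$.

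For both values of $\theta_k$, condition (4.5) holds when $|\omega_{k-1}|\ge41$. Since $\|g_{k-1}\|^2=(16+\omega_{k-1}^2)D_{k-1}^2$, it is enough that $\|g_{k-1}\|\ge42D_{k-1}$. This is true for $k-1=K$, and we show that it persists.

Suppose that the construction has reached an index $k>K$. We have $|a|=0.0501$ for the first value of $\theta$ and $|a|\le4$ for the second. Since $\sqrt2\cdot0.0501<1$ and $2\cdot0.0501\cdot4<1/2$,
$$D_{K+i}\le2^{-\lfloor i/2\rfloor}D_K\qquad(0\le i\le k-K). \tag{4.6}$$
Put $\lambda_K=1$ and $\lambda_j=-\theta_j\lambda_{j-1}/(1-\theta_j)$ for $j>K$. These numbers repeat the pattern $1,\frac1{101},-1,-\frac1{101}$. By (4.3), the vectors $\gamma_j=g_j/\lambda_j$ satisfy
$$\gamma_j-\gamma_{j-1}=-\frac{d_j}{(1-\theta_j)\lambda_j},\qquad\text{so}\qquad\|\gamma_j-\gamma_{j-1}\|\le102D_j. \tag{4.7}$$
Since $\sum_{i\ge1}2^{-\lfloor i/2\rfloor}=3$, we obtain $\|\gamma_k-g_K\|\le306D_K$. Therefore
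$$\|g_k\|\ge\frac{10^4-306}{101}D_K>95D_K\ge95D_k.$$
So the construction continues forever, and $\inf_k\|g_k\|>0$.

**Step 4: realization.** Let $\rho=2^{-1/2}$. By (4.6) and (4.7), $\gamma_k=\gamma+O(\rho^k)$ for some $\gamma\neq0$. The recurrence and (1.5) are invariant under rotations, so we may assume that $\gamma=\|\gamma\|e_2$. Then
$$g_k=\lambda_k\|\gamma\|e_2+O(\rho^k).$$
Since $g_k^Tu_k=-4D_k=O(\rho^k)$ and $|\lambda_k|\ge1/101$, it follows that $u_k=\varsigma_ke_1+O(\rho^k)$ with $\varsigma_k=\pm1$.

By Lemma 4.2, $u_k^Tu_{k-1}$ has the sign of $\theta_k$, and these signs alternate. Hence $\varsigma_{k+2}=-\varsigma_k$ for all large $k$. After redefining finitely many $b_k=\lambda_k\|\gamma\|$ and $\varsigma_k$, the hypotheses of Lemma 4.1 hold. This proves (i).

For (ii), stop after Step 2, where $\mu_K=4$ and $\omega_K\ne0$. Take $\theta=4\sigma>1$, and choose $v$ so that (4.2) is negative. Then (1.5) holds, the direction is truncated, and
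$$g_+^Td_+=(\theta-1)\|g_+\|^2-\theta g_+^Tg>0.$$
The finite case of Lemma 4.1 completes the proof. □

Adding the squares of further coordinates to $f$ gives the same examples in every dimension $n\ge2$. Part (i) also shows that restarting only when descent is lost would not repair the method.

### 4.3 Two consecutive gradients are needed

The conclusion of Theorem 3.5(ii) cannot be strengthened to $\|g_k\|\to0$, however small $\sigma$ is.

**Proposition 4.4** *For any $0<\delta<\sigma<1$ there are $f\in\mathcal F$ and an infinite TTRMIL+ sequence, with descent directions and steps satisfying (1.3) and (1.5), such that $\|g_{2j+1}\|=1$ for all $j$. The angle between $d_{2j+1}$ and $-g_{2j+1}$ tends to $\pi/2$.*

*Proof* We construct
$$g_{2j}=(-\zeta_j,\xi_j),\qquad d_{2j}=\frac{\zeta_j}{1-\xi_j}e_1,\qquad g_{2j+1}=e_2,$$
with $\zeta_j\ne0$, $0\le\xi_j\le1/2$ and $\|g_{2j}\|\le2^{-j}$. We start from $\zeta_0=1$ and $\xi_0=0$. Each such $d_{2j}$ is a descent direction.

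Given the data at index $2j$, we have $g_{2j+1}^Td_{2j}=0$ and $g_{2j+1}^Tg_{2j}=\xi_j$. So (1.5) and (1.6) hold, and
$$d_{2j+1}=(c_j,-1),\qquad c_j=\frac{(1-\xi_j)^2}{\zeta_j},\qquad g_{2j+1}^Td_{2j+1}=-1.$$
For small $\xi>0$ put
$$\zeta=-\frac{\xi}{c_j}\Big(1+\frac{1+c_j^2}{1-\xi}\Big),\qquad g_{2j+2}=(-\zeta,\xi).$$
Then $g_{2j+2}^Td_{2j+1}=\xi(1+c_j^2)/(1-\xi)$, so $\theta_{2j+2}=-\xi/(1-\xi)$.

Since $\zeta=O(\xi)$ as $\xi\to0$, a sufficiently small $\xi$ gives (1.5), $\|g_{2j+2}\|\le2^{-j-1}$, and
$$g_{2j+2}^Tg_{2j+1}=\xi>\zeta^2+\xi^2=\|g_{2j+2}\|^2.$$
The direction is therefore truncated, and (4.3) gives $d_{2j+2}=\zeta e_1/(1-\xi)$. We take $(\zeta_{j+1},\xi_{j+1})=(\zeta,\xi)$.

The signs of $\zeta_j$ alternate, $c_j$ has the sign of $\zeta_j$, and $|c_j|\ge2^{j-2}$. So (4.1) holds with $b_{2j}=0$, $b_{2j+1}=1$ and $\varsigma_{2j}=\varsigma_{2j+1}=\operatorname{sgn}\zeta_j$, and Lemma 4.1 applies. The cosine of the stated angle is $(1+c_j^2)^{-1/2}$, which tends to zero. □

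### 4.4 The order of the complexity bound is attained

The last example is in the spirit of the slow examples of Cartis et al. [19] for steepest descent.

**Proposition 4.5** *For each $\alpha\in(0,1]$ there is $C_\alpha>0$ with the following property. For all $L,\Delta,\epsilon>0$ there is a smooth $f:\mathbb R\to\mathbb R$, satisfying (3.6) and $f_0-f_*\le\Delta$, on which Algorithm 1 can take at least*
$$C_\alpha\Delta L^{1/\alpha}\epsilon^{-1-1/\alpha}-4$$
*iterations, for any $0<\delta<\sigma<1$ and any rule for $\tau_k$.*

*Proof* Fix a smooth $2$-periodic function $\psi$ with $\psi(0)=0$, $\psi(1)=3$, $\psi'(0)=1$ and $\psi'(1)=3$. Put $\phi(x)=\psi(x)-2x$. Let $z_k=k$ for even $k$ and $z_k=k+2$ for odd $k$. Then $z_{k+1}-z_k$ has the sign $(-1)^k$, and
$$\phi'(z_k)=(-1)^{k+1},\qquad\phi(z_{k+1})-\phi(z_k)=\phi'(z_k)(z_{k+1}-z_k).$$

For an integer $N\ge0$, let $\chi_N$ be a smooth function with $0\le\chi_N\le1$ and $|\chi_N'|\le2$ that equals $1$ on $[0,N+2]$ and vanishes outside $[-1,N+3]$. Put $\phi_N(x)=\int_0^x\chi_N\phi'$. There is an absolute constant $B$ with $|\phi_N'|,|\phi_N''|\le B$. So $\phi_N'$ is $\alpha$-Hölder with constant $2B$, and $\phi_N\ge-B(N+4)$.

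Now set
$$r=\Big(\frac{4B\epsilon}{L}\Big)^{1/\alpha},\qquad N=\Big\lfloor\frac{\Delta}{2B\epsilon r}\Big\rfloor-4,\qquad f(x)=2\epsilon r\,\phi_N(x/r),\qquad x_k=rz_k.$$
If $N<0$, the claimed bound is negative and there is nothing to prove. Otherwise $f$ satisfies (3.6) and $f_0-f_*\le\Delta$, and $g_k=2\epsilon(-1)^{k+1}$ for $k\le N$.

If $1\le k\le N$ and $d_{k-1}$ has the sign of $-g_{k-1}$, then $\theta_k<0$ and (2.1) gives
$$d_k=-\big(1-2(1-\tau_k)\theta_k\big)g_k.$$
By induction, $d_k$ has the sign of $-g_k$, which is the sign of $x_{k+1}-x_k$. For $k<N$ the step from $x_k$ to $x_{k+1}$ satisfies (1.3) by the identity for $\phi$, and it satisfies (1.4) because $g_{k+1}d_k>0$.

The algorithm does not stop at any of $x_0,\dots,x_N$. It therefore takes at least $N+1$ iterations, which proves the claim with $C_\alpha=(2B)^{-1}(4B)^{-1/\alpha}$. □

## 5 Conclusion

In dimension at least two, global convergence of TTRMIL+ under the standard Wolfe line search is guaranteed exactly when $\sigma\le1/4$. In that range it holds for every continuously differentiable function that is bounded below. For $\alpha$-Hölder gradients the worst-case iteration count has exact order $\epsilon^{-1-1/\alpha}$, and bounded iterates converge under the KL property.

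Above the threshold the method can fail on a $C^\infty$ function of two variables, while the safeguarded rule keeps all of these guarantees. Our bounds count iterations and not the function evaluations inside the line search. The counterexamples use nonconvex objectives and specially chosen Wolfe steps, so they leave open how particular line search implementations behave for $\sigma>1/4$.
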